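# The Exact Throughput of Lock-Free Retry Loops under Vanishing Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $P$ threads that alternate a parallel section with a Compare-And-Swap retry loop, in the model of Atalar, Renaud-Goud and Tsigas without hardware conflicts. With constant durations, that model has up to about $\sqrt P$ cyclic regimes with different throughputs, so it yields only upper and lower bounds. We determine which regimes are selected when the durations are slightly random.

We fix $P$ and a parallel section that is not an integer multiple of a retry. We add independent, bounded, centered jitter of size $\varepsilon$, and let $\varepsilon\to0$ over runs much longer than $\varepsilon^{-2}$. The throughput then converges to an explicit value that does not depend on the initial state. If some failures are inevitable, all wasted retries disappear and the upper bound is exact. Otherwise almost every operation fails at most once, and the failure rate is a ratio of B-spline values.

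We also show that $P$ must be fixed first. Near the contention threshold, with exact retries and a small fixed uniform jitter on the parallel section, there are $\Theta(\sqrt P)$ failures per success in the long run.

## I. Introduction

Many lock-free stacks, queues and counters are built on a retry loop. A thread reads an access point, prepares an update, and tries to install it with a Compare-And-Swap (CAS). A performance model should predict the throughput of such a loop from the number of threads, the length of a retry, and the amount of parallel work between operations.

Atalar, Renaud-Goud and Tsigas [1] showed that these parameters are not enough when all durations are constant. Their executions settle into cycles in which each thread fails $f$ times per success. A whole interval of values of $f$ is possible, and the start times decide among them. Their prediction is therefore a pair of bounds, whose average they use to tune back-off.

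Durations on a machine are never exactly constant. Small errors accumulate, so the threads drift relative to one another and the execution can leave its cycle. We ask what the throughput is once this drift has erased the start times.

We answer exactly in the limit of small independent jitter, for every fixed $P$ and every non-integer parallel work $pw$, measured in retries. As in Section IV of [1], we consider logical conflicts only. The jitter may affect the retries, the parallel sections or both, with any bounded centered distributions. The answer has two parts.

- For $pw<P-1$, the execution finds the best cycle and spends almost all of its time there.
- For $pw>P-1$, only the cycles with zero and one failure survive. Their weights are volumes of slices of a cube, divided by the variance that a thread accumulates per operation.

The limit can thus be at the upper bound of [1], near the lower bound, or in between. It also changes the choice of back-off: an almost perfect throughput is available with failures, whereas the failure-free peak of the upper bound is unstable.

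Section II reviews earlier work, and Section III gives the model and the main theorem. Section IV describes executions over short windows. Section V passes to long runs and computes the throughput. Section VI treats many threads with a fixed jitter.

## II. Related Work

The closest work is [1]. We take from it the model, the cyclic executions and their description by gaps. Corollary 1 below is a variant of its periodicity results, proved in the form that we need. Its discussion of experiments observes that an overtaking at a small gap amounts to renaming two threads, which is the idea behind one of our gluing rules. The same authors later treated random parallel work [2], using average-based estimates and a Markov chain that approximates the positions of the threads within their retries as uniform. We track those positions instead. To our knowledge, the selection among the cycles of [1] had not been determined.

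Alistarh, Censor-Hillel and Shavit [3] bound the latency of retry loops when one uniformly chosen thread moves at each step. Bender et al. [4] construct primitives with logarithmic latency under a stochastic scheduler with write contention. These schedulers differ from the nearly periodic timing studied here. Our jitter is closer to the noisy scheduling that Aspnes [5] introduced for consensus.

Two further ideas are borrowed. Selecting among deterministic regimes by a vanishing noise is classical [6]. Measuring positions by idle time turns the retry loop into a server that moves on a circle, as in the continuous polling model of Coffman and Gilbert [7], where arrivals are Poisson.

## III. Problem Statement

### A. Running Program and Targeted Platform

Each of $P\ge2$ threads repeats a parallel section followed by an *operation*, which is a sequence of retries ending with a successful one. A *step* is a parallel section or a retry. An *event* is the end of a step, together with the start of the thread's next step. Simultaneous events are ordered by thread number.

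The Read takes effect at the start of a retry and the CAS at its end. A retry therefore succeeds if and only if no successful retry ends while it runs. The end of a successful retry is a *success*.

Let $pw=q+r$, where $q\ge0$ is an integer and $0<r<1$. A retry lasts $1+\varepsilon\zeta$, and a parallel section lasts $pw+\varepsilon\zeta'$. The noises $\zeta,\zeta'$ have fixed centered distributions on $[-1,1]$, with variances $v,v'$ such that $v+v'>0$. The noise of a step is drawn independently when the step starts. There are no hardware conflicts: a duration does not depend on the other threads.

A *state* gives each thread's current step, its remaining time, and whether it is a retry already bound to fail. The initial state is arbitrary. We write
$$W=pw+1,\qquad L_f=W+f-P .$$

### B. Known Bounds and Main Result

In an $(f,P)$-cyclic execution [1], the threads succeed in turn and every operation fails $f$ times. The throughput is $P/(W+f)$. For $\varepsilon=0$, the bounds of [1] are $f^-\le f\le f^+$, where
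$$f^-=\max(0,P-1-q),\qquad f^+=\Big\lfloor \tfrac12\Big(P-W+\sqrt{(P-W)^2+4P}\Big)\Big\rfloor .$$
Failures beyond $f^-$ are called *wasted*.

Let $b_P$ be the density of a sum of $P$ independent uniform variables on $[0,1]$, that is, the B-spline
$$b_P(x)=\frac1{(P-1)!}\sum_{k=0}^P(-1)^k\binom Pk (x-k)_+^{P-1}.$$
Define
$$V_1=b_P(L_1),\qquad V_0=\sum_{k\ge1}b_P(L_1-k),\qquad \sigma_f=v'+(f+1)v .$$

**Theorem 1.** *Fix $P$, a non-integer $pw$, and the noise distributions. Let $\varepsilon\to0$ and $\varepsilon^2t\to\infty$, with arbitrary initial states. The following limits hold in probability for the operations completed in $[0,t]$.*

1. *If $pw<P-1$, the proportion that fail exactly $P-1-q$ times tends to $1$. The throughput tends to $P/(P+r)$.*
2. *If $pw>P-1$, the proportions that fail once and that never fail tend to $\varphi$ and $1-\varphi$, where*
$$\varphi=\frac{V_1/\sigma_1}{V_0/\sigma_0+V_1/\sigma_1}.$$
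*The throughput tends to $P/(pw+1+\varphi)$.*

*In both cases each thread's share of the successes tends to $1/P$.*

With exact retries ($v=0$), the limit does not depend on the noise distribution at all. For four threads it compares with the bounds as follows.

| $pw$ | Lower bound of [1] | Theorem 1 | Upper bound of [1] |
|---|---|---|---|
| 2.5 | 0.727 | 0.889 | 0.889 |
| 3.5 | 0.727 | 0.733 | 0.889 |
| 4.5 | 0.615 | 0.668 | 0.727 |
| 5.5 | 0.533 | 0.613 | 0.615 |

### C. Process

Over a short window, jitter matters only when events of two threads nearly coincide. We call this a tie. A single tie can lower the number of failures for good, but cannot raise it above its recent maximum, except from zero to one.

Over long times the threads drift like Brownian motions. Two simultaneous ties would require a planar Brownian motion to hit a point, so they can be neglected. What remains is a descent to the lowest regimes, followed by a diffusion whose equilibrium is a volume measure.

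Until the end of the proof of Theorem 1, $\varepsilon$ is small. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $P$, $pw$ and the noise distributions. We write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

## IV. Execution with at Most One Tie

### A. Setting

Let $E_n$ be the time of success $n$, and let $x_n=E_n-n$. The differences $x_{n+1}-x_n$ are the *gaps*. They are at least $-\varepsilon$, because successful retries do not overlap. Also $E_{n+1}-E_n\le W+2\varepsilon$, because the last winner comes back.

**Lemma 1.** *Every operation finishes within a bounded time.*

*Proof.* Suppose that a thread waits in the loop through successes $m,\dots,m+J$, where $J=P\lceil 2+1/r\rceil$. Let $u_j$ be the end of its first retry that starts after success $j$. Then $u_m\le E_m+2+2\varepsilon$. As long as these retries fail, $E_{j+1}\le u_j$ and $u_{j+1}\le u_j+1+\varepsilon$. Hence
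$$x_{m+J}-x_m\le1+O(\varepsilon).$$

Consider two successive successes of one thread in this range. Up to $O(\varepsilon)$, the increase of $x$ between them is nonnegative and congruent to $r$ modulo $1$. It is therefore at least $r-O(\varepsilon)$. Some thread succeeds at least $2+1/r$ times, so $x$ increases by at least $1+r-O(\varepsilon)$. This is a contradiction. ∎

*Operation $n$* is the next operation of the thread that makes success $n$. Operations enter the loop in the order of their numbers. Fix $Q\ge3P$ such that fewer than $Q$ operations enter while any one is in progress.

**Definition 1.** The *level* $\ell_n$ is the number of threads that operation $n$ finds in the loop when it enters. The execution is *steady at level $f$* if the last $2Q$ operations to enter have level $f$. The *ceiling* is the maximum of $1$ and the levels of these $2Q$ operations.

Fix an integer $H$ such that at least $(2P+6)Q$ operations enter in every interval of length $H$. Let $K$ bound the number of steps of a thread in time $2H+2$. Put
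$$\Gamma=\mathbb Z+\{br:b\in\mathbb Z,\ |b|\le K\}.$$
Let $e_i(s)$ be the end time of the step that thread $i$ runs at time $s$.

**Definition 2.** A pair $\{i,j\}$ is *tied* at an integer time $s$ if $e_i(s)-e_j(s)$ is within $7K\varepsilon$ of $\Gamma$. There is a *double tie* if two different pairs are tied. A time $s\ge H$ is *regular* if at most one pair is tied at $\lfloor s\rfloor-H$, and *calm* if none is.

**Lemma 2.** *Suppose that at most one pair is tied at $s$. On $[s,s+2H+1]$, the execution has the same sequence of events as a noise-free execution, its* shadow, *and their times differ by $O(\varepsilon)$. In the shadow, only the tied pair can have simultaneous events, and these may be ordered either way.*

*Proof.* The events of thread $i$ occur at times $e_i(s)+a+b\,pw$, with integers $a$ and $0\le b\le K$, up to errors of at most $K\varepsilon$. Delete these errors. If the tied pair's difference is within $2K\varepsilon$ of $\Gamma$, also translate one of its threads so that the difference lies in $\Gamma$.

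Events of an untied pair are now more than $5K\varepsilon$ apart and have moved by at most $4K\varepsilon$ in total. If no translation was made, events of the tied pair are more than $2K\varepsilon$ apart and have moved by at most that much. Otherwise they are either simultaneous or separated by a constant.

Thus no order is reversed. Give simultaneous events their real order. The outcomes of the retries depend only on this order, so they are unchanged. ∎

In the rest of this section we work in the shadow around a regular time, ignoring its first $2Q$ operations. Statements about levels and orders transfer exactly to the real execution. Statements about times transfer up to $O(\varepsilon)$.

### B. Levels and Cyclic Executions

*Period $m$* is the part of the execution between successes $m-1$ and $m$. A retry that starts in period $m$ ends in $[E_m,E_m+1]$. If it fails, the thread's next retry starts in period $m+1$. Indeed, the only alternative is that both the failed retry and the successful retry $m+1$ start at time $E_m$, which gives three threads an event at that instant.

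An operation thus starts one retry per period until it succeeds. The end time of this retry minus the number of the period is constant. We call it the *key* $y_n$ of operation $n$.

If operation $n$ enters in period $m$, the threads in their parallel sections are the winners of successes $n+1,\dots,m-1$. Consequently
$$m=n+P-\ell_n,\qquad y_n=x_n+L_{\ell_n}. \tag{1}$$
Moreover,
$$\text{the keys present in period } m \text{ lie in } [x_m,x_m+1], \text{ and the winner's key is } x_m. \tag{2}$$
The real execution has the same steps. So, from success $n$ to its next success, a thread's value of $x$ increases by exactly
$$L_{\ell_n}+\varepsilon\cdot(\text{sum of the noises of its steps in between}). \tag{3}$$

**Lemma 3.** *Suppose that $\ell_{n+1}>\ell_n$. Then $\ell_{n+1}=\ell_n+1$, $x_{n+1}=x_n$, and the two operations belong to the tied pair. Operation $n$ succeeds at its first retry, and every operation that it finds in the loop has level greater than $\ell_n$. In particular, the ceiling does not increase at regular times.*

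*Proof.* By (1), both operations enter in the same period $m$, and their keys differ by $x_{n+1}-x_n+1$. By (2), $x_{n+1}=x_n$ and $y_n=x_m$.

At time $E_m$, the first retry of operation $n$ therefore ends and operation $n+1$ enters. No third thread has an event then. Hence operation $n$ wins, and each operation $j$ that it found has $y_j>y_n$. Since $x_j\le x_n$, (1) gives $\ell_j>\ell_n$.

If $\ell_n\ge1$, such an operation $j$ exists among the last $Q$. This proves the claim about the ceiling. ∎

**Lemma 4.** *Suppose that operations $n-2Q,\dots,n-1$ have level $f$. Then, for $n-Q\le j<n$,*
$$x_{j-f+P}=x_{j-f}+L_f,\qquad x_j-x_{j-f}\le1 . \tag{4}$$
*If $f\ge1$, then $\ell_n\in\{f,f-1\}$. In the second case $x_n-x_{n-f}=1$, and operation $n$ enters at the instant of success $n+P-f$, just after it.*

*Proof.* The keys of these $2Q$ operations are nondecreasing. When operation $j\ge n-Q$ enters, all operations older than these have left. Since a smallest key always leaves first, the keys present are $y_{j-f},\dots,y_j$. Applying (2) to period $j+P-f$ gives (4).

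Let $f\ge1$. Lemma 3 excludes $\ell_n>f$. Put $m=n+P-f$, so that $x_m=y_{n-f}$. By (4),
$$x_n-x_{n-f}=x_{n-P}-x_{n-P-f}\le1.$$
Operation $n$ therefore enters at time
$$m-1+x_n+L_f\le m+y_{n-f}=E_m .$$
It misses period $m$ only if equality holds, and then it enters in period $m+1$. ∎

**Corollary 1.** *At a calm time the execution is steady at some level $f\ge f^-$. The threads succeed in turn, each after $f$ failures. The last $P$ gaps of the shadow are not integers and sum to $L_f$. If $f\ge1$, each is less than $1$.*

*Proof.* Without a tied pair, the levels are nonincreasing by Lemma 3. They take at most $P$ values, so $2Q$ consecutive ones agree before the calm time. By Lemma 4 they then remain constant. The keys present are distinct, so operations succeed in order of entry.

An integer gap would make two threads tied. The other claims follow from (4), since $L_f>0$ implies $f\ge f^-$. ∎

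### C. Exchanges and Falls

**Lemma 5.** *While the execution is steady or has ceiling $1$, operations succeed in order of entry, except that operation $n+1$ may overtake operation $n$ when $x_{n+1}=x_n$. Under ceiling $1$, such an* exchange *occurs only if the execution is steady at level $1$.*

*Proof.* In both situations, an operation's level is at least that of any operation it finds. By (1) and (2), overtaking requires equal levels and equal values of $x$.

A zero gap involves the tied pair. Two consecutive zero gaps would give one thread two successive successes with the same $x$, which is impossible as $r\ne0$. So only neighbors are exchanged, and exchanges are disjoint.

Now suppose that the ceiling is $1$ and that an exchange occurs while the execution is not steady. Let operation $j$ be the last one of level $0$. It is among the last $2Q$. By Lemma 3, operations $j$ and $j+1$ belong to the tied threads, say $a$ and $b$.

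Operation $j$ finds the loop empty, so the threads succeed in turn until the first subsequent exchange. That exchange must involve $a$ and $b$. Operations $j$ and $j+1$ have different levels and are not exchanged. In every later round, (1) shows that the gap from $a$ to $b$ is $1$. Finally, $a$ directly follows $b$ only if $P=2$, and that gap is congruent to $r$. No exchange is possible. ∎

A *fall* is a success that leaves $f-1$ threads in the loop while the execution is steady at a level $f\ge2$. The tie that causes a fall can sometimes undo it, but not with certainty.

**Lemma 6.** *Given the execution up to a fall at a regular time, the ceiling decreases within time $H$ with probability at least $c$.*

*Proof.* Let thread $a$ make the fall. Let operation $n$, of thread $b$, be the next to enter. By Lemma 4, the tied pair is $\{a,b\}$ and $\ell_n=f-1$.

Consider the steps started during the next $H$ time units. With probability at least $c$, those of $a$ have nonpositive noise, and those of $b$ have nonnegative noise, strictly positive whenever its variance is positive. We show that on this event the next $2Q$ levels are below $f$.

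Otherwise, let $n'+1$ be the first of these operations with level $f$. By Lemma 3, the $f-1$ operations found by $n'$ all entered before $n$. They have waited throughout, so each of the operations $n,\dots,n'$ finds only them and succeeds at its first retry.

The other $P-f+1$ threads therefore succeed in turn. In this order $b$ follows $a$ at gap zero, and the gaps of one turn sum to $L_{f-1}\ne0$. By Lemma 3, operation $n'$ must belong to $a$, and operation $n'+1$ to $b$.

From the fall to the success of $n'$, thread $a$ runs $k$ parallel sections and $k$ retries, for some $k\ge1$. In the real execution this takes at most $kW$. Between its entry after the fall and the entry of $n'+1$, thread $b$ also runs $k$ steps of each kind, which takes more than $kW$. So $n'+1$ enters after $n'$ has succeeded. This contradicts $\ell_{n'+1}>\ell_{n'}$. ∎

## V. Jitter and Complete Throughput Computation

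### A. Drift of the Threads

Let $M_i(s)$ be the sum of the noises of the steps that thread $i$ starts in $(0,s]$. Let $k_i(s)$ be the number of parallel sections among these steps. The $M_i$ are orthogonal martingales, and
$$e_i(s)\equiv e_i(0)+k_i(s)\,r+\varepsilon M_i(s)\pmod 1. \tag{5}$$

**Lemma 7.** *For every $J\ge1$, and for $\varepsilon$ small enough in terms of $J$, the expected number of integer times in $[0,J]$ with a tie is at most $C\sqrt J$, from any state.*

*Proof.* By (5), a tie of $\{i,j\}$ puts $\varepsilon(M_i-M_j)$ within $7K\varepsilon$ of a fixed translate of $\mathbb Z+\{br:|b|\le CJ\}$. Since $|M_i-M_j|\le CJ$, only one point $\varepsilon z$ of this set can be relevant when $\varepsilon$ is small. A tie thus implies $|Y|\le7K$, where $Y=M_i-M_j-z$.

By Lemma 1, thread $i$ starts a step of positive variance within a bounded time after each tie. At that start, $|Y|\le C'$ for a constant $C'$.

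Take an even convex function $\psi$ with $\psi''=1$ on $[-C'-1,C'+1]$ and $\psi''=0$ elsewhere. Each of these steps raises $\psi(Y)$ by at least $c$ in conditional expectation, and no step has a negative expected effect. As $\psi$ is Lipschitz, the total expected increase is at most
$$C\,\mathbb E|Y(J+C)-Y(0)|\le C\sqrt J .$$
Each step is charged by boundedly many tie times. Summing over the pairs proves the lemma. ∎

**Lemma 8.** *Let $\varepsilon\to0$ and $t\to\infty$, with arbitrary initial states. The expected proportion of non-calm times in $[0,t]$ tends to $0$. The processes $M(ut)/\sqrt t$ are tight, and every limit has the form $B(A(u))$. Here $B$ is a standard Brownian motion in $\mathbb R^P$, and $A$ is a Lipschitz time change with $c\le A'\le C$.*

*Proof.* The first claim follows by applying Lemma 7 to blocks of length $J$ and then letting $J$ grow.

The martingales have bounded jumps. By Lemma 1, their predictable variations grow at rates between two positive constants, up to bounded errors. This gives tightness, and the limits are continuous orthogonal martingales.

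On a run of calm times the level $f$ is constant. By Corollary 1, every predictable variation then grows at the same rate
$$\sigma_f/(W+f), \tag{6}$$
up to $O(1)$ per run and $O(\varepsilon)$ per unit of time. There are $o(t)$ runs in expectation. The limiting coordinates therefore have a common quadratic variation $A$. A continuous martingale with brackets $\delta_{ij}A$ is a Brownian motion run at time $A$ [8]. ∎

### B. Double Ties

Let $\tau$ be the time of the first double tie. All times in $[H,\tau]$ are regular. To use (5), we first show that no thread gains many rounds on another.

**Lemma 9.** *For all $U,\eta>0$ there is $h$ such that, for small $\varepsilon$ and from any state, the following holds with probability at least $1-\eta$. There are at most $h$ falls before $\tau$, and $|k_i(s)-k_j(s)|\le h$ for all $i,j$ and all $s\le\min(\tau,U\varepsilon^{-2})$.*

*Proof.* By Lemmas 3 and 6, a fall after time $H$ is followed, before $\tau$, by another at the same level with conditional probability at most $1-c$. So the number of falls is tight.

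Divide the execution into stages. A stage starts at a calm time. It ends at a fall, or when some $\varepsilon M_i$ has moved by
$$\delta_0=\|r\|(3P)^{-P-1}.$$
The next stage starts at the next calm time.

By Doob's inequality, with conditional probability at least $1/2$, a displacement of $\delta_0$ takes longer than $c\varepsilon^{-2}$. Hence the number of stages before $\min(\tau,U\varepsilon^{-2})$ is tight. By Lemma 7, so is the wait before each stage. It remains to bound the change of $k_i-k_j$ within one stage. Lemma 5 applies throughout it.

Label the last $P$ successes before the stage $1,\dots,P$, in order. If a success has label $j$, give the next success of that thread the label $j+P$. Let $p_1,\dots,p_P$ be the initial values of $x$, and set $p_{j+P}=p_j+r$. Modulo $1$, the value of $x$ at label $j$ is within $\delta_0+O(\varepsilon)$ of $p_j$. Labels $j,j'$ can thus be exchanged only if $\|p_j-p_{j'}\|<3\delta_0$.

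The numbers $\|p_{j+1}-p_j\|$ take at most $P$ values. So for some $\delta=\|r\|(3P)^{-k}$ with $1\le k\le P+1$, none of them lies in $(\delta,3P\delta]$. Cut the labels into blocks wherever $\|p_{j+1}-p_j\|>\delta$.

A block has at most $P$ labels, because $P\delta<\|r\|$. Labels in adjacent blocks satisfy
$$\|p_j-p_{j'}\|>3P\delta-2(P-1)\delta>3\delta_0,$$
so they are never exchanged.

Operations enter in the order of the preceding successes, and adding $P$ maps blocks to blocks. By induction, the blocks succeed one after another. Hence $k_i-k_j$ changes by $O(1)$ during the stage. ∎

**Lemma 10.** *For all $U,\eta>0$ there is an integer $t_0$ such that, for small $\varepsilon$ and from any state,*
$$\Pr(t<\tau\le3t)\le\eta\qquad\text{whenever } t_0\le t\le U\varepsilon^{-2}.$$

*Proof.* Otherwise there is a sequence of counterexamples with $\varepsilon\to0$ and $t\to\infty$. Take $h$ from Lemma 9 for $3U$ and $\eta/2$. By (5), with probability at least $\eta/2$ there is $u\in[1,3]$ at which, for two different pairs, $(M_i-M_j)(ut)/\sqrt t$ is within $7K/\sqrt t$ of the set
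$$\frac{e_j(0)-e_i(0)+\mathbb Z+\{br:|b|\le h+K\}}{\varepsilon\sqrt t}.$$
Since $\varepsilon\sqrt t\le\sqrt U$, these sets have boundedly many points in each bounded interval. Along a subsequence they converge to locally finite deterministic sets, and the processes converge by Lemma 8.

With positive probability, two different coordinate differences of $B$ then lie in these sets at the same positive time. But two such differences form a nondegenerate planar Brownian motion, which almost surely avoids any given countable set at positive times [8]. ∎

Lemma 10 concerns one time scale. The next lemma adds up all the scales without any loss depending on their number.

**Lemma 11.** *Fix $U$, and let $\varepsilon\to0$ and $\varepsilon^2t\to\infty$. The expected proportion of integers $s\le t$ for which $[s,s+U\varepsilon^{-2}]$ contains a double tie tends to $0$.*

*Proof.* The double ties cut time into intervals. Only those that end by $t'=t+U\varepsilon^{-2}$ matter. Fix $U'>U$ and $\eta>0$, and take $t_0$ from Lemma 10 for these values. By Lemma 7, the intervals of length at most $2t_0$ cover $o(t)$ time in expectation.

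Let $\theta$ range over the numbers $2^jt_0\le U'\varepsilon^{-2}$. Let $n_\theta$ count the intervals that reach age $\theta$ by time $t'$. Summing a geometric series for each interval gives $\sum_\theta\theta n_\theta\le2t'$.

By the Markov property at age $\theta$, the final length lies in $(2\theta,4\theta]$ with conditional probability at most $\eta$. The intervals of all these lengths therefore cover, in expectation, at most
$$\sum_\theta 4\theta\eta\,\mathbb E n_\theta\le8\eta t' .$$

Each remaining interval is longer than $U'\varepsilon^{-2}$ and contains at most $U\varepsilon^{-2}+1$ of the integers counted. The initial interval also contains at most that many. The upper limit of the proportion is thus at most $8\eta+U/U'$, which is arbitrarily small. ∎

### C. Configurations with Zero or One Failure

Assume in this subsection that $1<L_1<P$. Consider a calm time of level $0$ or $1$. Let $\pi$ be the cyclic order of the threads, and let $\gamma_i$ be the fractional part of the gap that precedes thread $i$ in the shadow. We call $(\pi,\gamma)$ the *configuration*. By Corollary 1 it lies in one of the *cells*
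$$\mathcal C(\pi,\omega)=\{\pi\}\times\Big\{\gamma\in(0,1)^P:\sum_i\gamma_i=\omega\Big\},\qquad \omega\in\{r,r+1,\dots,L_1\}.$$
The level is $1$ exactly when $\omega=L_1$.

Displacing the threads by $z\in\mathbb R^P$ adds $z_i-z_j$ to $\gamma_i$, where $j$ precedes $i$. This identifies each cell with an open polytope in the Euclidean space $\mathbb R^P/\mathbb R\mathbf 1$. Its volume is $b_P(\omega)$ times a factor that depends only on $P$.

A *facet* of a cell is a part of its boundary on which one given coordinate equals $0$, or equals $1$, and the others lie in $(0,1)$. We glue the facets in pairs by two rules.

- **Carry.** For $\omega<L_1$, the facet $\gamma_i=0$ of $\mathcal C(\pi,\omega)$ is glued to the facet $\gamma_i=1$ of $\mathcal C(\pi,\omega+1)$. The other coordinates are kept.
- **Exchange.** Let $j$ precede $i$ in $\pi$, and let $\pi'$ exchange them. The facet $\gamma_i=0$ of $\mathcal C(\pi,L_1)$ is glued to the facet $\gamma_j=0$ of $\mathcal C(\pi',L_1)$. The positions of the threads on the circle of length $L_1$ are kept.

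In both cases the two cells lie on opposite sides of a hyperplane in displacement coordinates. The cells and facets thus form a flat manifold $\mathcal M$ of finite volume. The boundary points with two integer coordinates are left out.

**Lemma 12.** *Brownian motion on $\mathcal M$ is defined for all times. From any starting point, the proportion of time that it spends in the cells with $\omega=L_1$ tends almost surely to $V_1/(V_0+V_1)$.*

*Proof.* We use two standard facts about a connected Riemannian manifold, which need not be complete. If a nonempty precompact open set has zero capacity, Brownian motion is recurrent and does not explode [9]. If the volume is also finite, time averages of bounded functions converge almost surely to their volume averages, by the ergodic theorem for recurrent diffusions [8].

Let $d$ be the second smallest of the numbers $\|\gamma_i\|$. It is Lipschitz on $\mathcal M$. The set $\{d\ge s\}$ is compact, and $\{d<s\}$ has volume $O(s^2)$. Truncate the function
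$$\log(d/s^2)/\log(1/s)$$
to $[0,1]$. The result has compact support, equals $1$ on $\{d\ge s\}$, and has Dirichlet energy $O(1/\log(1/s))$. Letting $s\to0$ shows that every precompact set has zero capacity.

For each $\pi$, the carry facets connect all the cells $\mathcal C(\pi,\omega)$. In every component of $\mathcal M$, the cells with $\omega=L_1$ therefore have the volume share $V_1/(V_0+V_1)$. ∎

### D. Throughput

*Proof of Theorem 1.*

**Step 1: a typical origin.** Choose an integer $s_0$ uniformly in $[0,t]$. Consider the completion rate of the operations with a given thread and a given number of failures. Its average over $[0,t]$ is, up to $o(1)$, the mean over $s_0$ of its average over $[s_0,s_0+U\varepsilon^{-2}]$.

These rates are bounded. So it suffices to find, in any sequence of instances, a subsequence along which the latter averages converge in probability to the claimed values, as first $\varepsilon\to0$ and then $U\to\infty$.

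Move the origin to $s_0$ and use the time $u=\varepsilon^2s$. By Lemma 11, $\varepsilon^2\tau\to\infty$ in probability. By Lemmas 7–9, we can pass to a subsequence along which the following converge jointly in law:

- the process $\varepsilon M(u/\varepsilon^2)$, to a process $\mu(u)=B(A(u))$;
- the initial differences $e_i(0)-e_j(0)$;
- the maxima of $|k_i-k_j|$ up to each integer value of $u$;
- the number of falls before $\tau$, and their rescaled times in $[0,\infty]$;
- the level, cyclic order and gaps at the first calm time after each rational $u$.

By Skorokhod's representation theorem, we may assume almost sure convergence, with the proportion of non-calm times tending to zero.

The limit $\mu$ remains a martingale when the limiting data at rational times are added to its filtration. Almost sure properties of Brownian motion can therefore be used from all rational starting times at once.

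**Step 2: descent.** Take a rational $u_1$ later than all the finite limiting times of falls. Let $f$ be the limiting level at $u_1$.

Suppose that $f\ge2$. By Lemma 4, the execution remains steady at level $f$ on each interval $[u_1,U]$, once $\varepsilon$ is small. Place every thread at its last value of $x$ on the circle $\mathbb R/L_f\mathbb Z$. By (3), these positions converge to motions with the increments of $\mu$. By Corollary 1, no arc between neighbors ever exceeds $1$ in the limit.

Brownian motion on a torus visits every open set. If $L_f>1$, all the threads would eventually lie in an arc shorter than $L_f-1$, leaving an empty arc longer than $1$. Hence $f\ge2$ implies $L_f<1$, that is, $f=P-1-q$.

If instead $f\le1$, the ceiling is $1$ from then on, by Lemma 3.

Let $pw<P-1$. Calm levels are at least $P-1-q\ge1$. In both cases, then, every later calm time has level exactly $P-1-q$. Corollary 1 gives part 1, with period $W+f=P+r$.

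Let $pw>P-1$. Then $P-1-q\le0$, so the ceiling is $1$ after $u_1$. If $L_1>P$, Corollary 1 excludes level $1$, and part 2 holds with $\varphi=0$. The case $1<L_1<P$ remains.

**Step 3: convergence to a path on $\mathcal M$.** By (5), on a bounded time interval each limiting gap is congruent modulo $1$ to $\mu_i(u)-\mu_j(u)$ plus one of finitely many constants. The times at which such an expression is an integer form a closed null set. We can therefore choose a rational $u_2>u_1$ at which the limiting configuration lies in a cell.

Let $Z(u)$ be the path on $\mathcal M$ that starts there and displaces the threads by the increments of $\mu$. It is Brownian motion on $\mathcal M$, run at time $A(u)-A(u_2)$.

We claim that the configurations at calm times converge to $Z$, uniformly on $[u_2,U]$. Split this interval into finitely many pieces, with endpoints at which $Z$ is in a cell. Choose them so that on each piece $Z$ stays inside a small closed ball that meets at most one facet. We treat the pieces in order.

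*Suppose that the ball meets no exchange facet.* Until a first exchange, the threads succeed in turn by Lemma 5. By (5), the gaps modulo $1$ then follow the increments of $\varepsilon M$, up to $O(\varepsilon)$.

At a first exchange the execution would be steady at level $1$. By (4), its gaps would be within $O(\varepsilon)$ of a vector of $[0,1]^P$ with sum $L_1$ and a zero coordinate. Modulo $1$, the ball is at a positive distance from all such vectors. So no exchange occurs. The cyclic order and the gaps modulo $1$ determine the configuration, which therefore follows $Z$.

*Suppose that the ball meets an exchange facet.* The piece starts at level $1$, and throughout the ball all gaps are bounded away from $1$. While the level is $1$, the positions on the circle of length $L_1$ follow the increments of $\varepsilon M$, by (3). By Lemma 4, leaving this level requires a gap within $O(\varepsilon)$ of $1$. So the level stays $1$, and the configuration again follows $Z$.

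**Step 4: counting.** The path $Z$ spends zero time on facets. Let $f(u)$ be the level of its cell. By Step 3 and Corollary 1, each thread completes operations at rate $1/(W+f(u))$ in the limit, and each of them fails $f(u)$ times. By (6),
$$A'(u)=\frac{\sigma_{f(u)}}{W+f(u)}.$$
One unit of $A$ spent at level $f$ thus corresponds to $\varepsilon^{-2}/\sigma_f$ operations per thread.

By Lemma 12, as $U\to\infty$, the amounts of $A$ spent at levels $0$ and $1$ are in the ratio $V_0:V_1$. The numbers of operations are therefore in the ratio $V_0/\sigma_0:V_1/\sigma_1$. A thread needs time $W+\varphi$ per success on average, which proves part 2. ∎

### E. Back-Off Tuning and Onset of Failures

The following statements concern the limit given by Theorem 1.

If $pw<P-2$, pad the parallel section to $q+1+\eta$, with $0<\eta<r$. This back-off is shorter than one retry and gives throughput $P/(P+\eta)$, which is arbitrarily close to the maximum $1$.

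Padding to $P-1+\eta$ looks equally good on the upper bound of [1], and would avoid all failures. However, $V_0=b_P(\eta)\to0$ as $\eta\to0$, while $V_1\to1/(P-1)!$. So $\varphi\to1$, and this choice gives only $P/(P+1)$.

The bounds of [1] allow failures up to $pw=2P-2$. For many threads, they in fact stop near $3P/2$.

**Corollary 2.** *In the formula for $\varphi$, let $P\to\infty$ with $pw/P\to\alpha\in(1,2)$. If $\alpha\ge3/2$, then $\varphi\to0$. If $\alpha<3/2$, then*
$$\varphi\to\frac{e^\theta-1}{e^\theta-1+\sigma_1/\sigma_0},\qquad\text{where }\theta>0\text{ solves }\ \frac1\theta-\frac1{e^\theta-1}=\alpha-1 .$$

*Proof.* Choose $\theta_P$ so that the density proportional to $e^{-\theta_Pz}$ on $[0,1]$ has mean $L_1/P$. Then $\theta_P$ tends to a limit $\theta$, which is positive exactly when $\alpha<3/2$. Let $\tilde b_P$ be the $P$-fold convolution of this density. We have
$$\frac{b_P(L_1-k)}{b_P(L_1)}=e^{-k\theta_P}\,\frac{\tilde b_P(L_1-k)}{\tilde b_P(L_1)} .$$
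By the local central limit theorem, the last ratio is uniformly bounded and tends to $1$ for each $k$. Thus $V_0/V_1$ tends to $1/(e^\theta-1)$ if $\theta>0$, and to infinity otherwise. ∎

## VI. Many Threads with a Fixed Jitter

We now show that the descent can be very slow, and that Theorem 1 is not uniform in $P$. In this section retries last exactly $1$, and the constants $c,C$ are absolute.

### A. Lifetime of a Cyclic Regime

**Theorem 2.** *Assume that retries are exact and that $\zeta'$ has a density. Let $L_f\ge2$, $\lambda=P/L_f$, $\delta>0$, and*
$$3\varepsilon+\delta\le f/\lambda\le1-3\varepsilon-\delta .$$
*Start just after a success of the $(f,P)$-cyclic execution with equal gaps. With probability at least $1-CnPe^{-c\delta^2\lambda}$, the first $n$ operations all have level $f$.*

For $P-2<pw<P-1$, we have $f/\lambda\approx f^2/P$. When $\varepsilon$ is small, most of the regimes of [1] thus survive for $e^{\Omega(\sqrt P)}$ operations.

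*Proof.* Write $L=L_f$. Give thread $i\in\{1,\dots,P\}$ the points $i/\lambda+w_k$, for $k\in\mathbb Z$. Here $w_k=kL$ for $k\le0$, and the later increments of $w$ are $L+\varepsilon\zeta'$, with the thread's own noises. Sort all the points as $(x_j)$, with $x_0=0$. They are almost surely distinct.

We first estimate the expected number of points in an interval $I$ of length at most $1$. This expectation is unchanged if all the threads use the same path $w$. The points then form runs of length $L$ and spacing $1/\lambda$, and successive runs overlap or are separated by at most $\varepsilon$. So the expectation is within $\varepsilon\lambda+2$ of $\lambda|I|$.

Fix a point $z$ of one thread, and condition on that thread's path. The other threads are independent, and each has at most one point in $I$. By Chernoff's bound, except with probability $Ce^{-c\delta^2\lambda}$:

- at most $f$ other threads have a point in $[z-2\varepsilon,z]$;
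- at least $f$ other threads have a point in $(z-1+2\varepsilon,z]$.

Take a union bound over all threads and $-1\le k\le n+1$.

Let $z=x_j$ be one of these points, and let $y$ be the next point of its thread. Every other thread with no point in $[z-2\varepsilon,z]$ has a point in $(z,y)$. So $(z,y)$ contains at least $P-1-f$ points. In $(z,y-1]$, each other thread has at most one point, and those with a point in $(z-1+2\varepsilon,z]$ have none. So this interval contains at most $P-1-f$ points. With $m=j+P-f$, we obtain
$$x_{m-1}<y<x_m+1 . \tag{7}$$

We now check by induction that success $m$ occurs at time $m+x_m$ and is made by the owner of $x_m$. Operation $j$ enters at time $j+P-f-1+y$. By (7), the operations that enter before time $m+x_m$ are exactly those with $j+P-f\le m$.

For each unfinished one, the first retry that starts after success $m-1$ ends at $m+y$. Again by (7), the point $x_m$ is among these values of $y$, and it is the smallest. This completes the induction. Operation $j$ enters in period $j+P-f$, so its level is $f$. ∎

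### B. Long-Run Number of Failures

For $P-2<pw<P-1$, Theorem 1 gives one failure per success. With a fixed jitter and many threads the answer is different.

**Theorem 3.** *Assume that retries are exact, $\zeta'$ is uniform on $[-1,1]$, $0<\varepsilon\le1/10$, and $P-2<pw<P-1$. From any state, almost surely, the cumulative number of failed retries per success is eventually between $c\varepsilon\sqrt P$ and $C\sqrt P$.*

*Proof.* Let $X(t)$ be the *idle time* up to $t$, that is, the time not covered by successful retries. Successive successes of a thread differ in $X$ by $r+\varepsilon\zeta'$ modulo $1$, so $X\to\infty$. By the first half of the proof of Lemma 1, $X$ grows by a bounded amount during any operation. Hence every thread eventually runs a random parallel section. After that there are almost surely no simultaneous events, and we ignore the earlier part of the execution.

An operation starts its successful retry at the first free instant that is congruent to its entry time modulo $1$. Over idle instants, $t-X(t)$ is constant modulo $1$. So the idle time $I_j$ during operation $j$ is less than $1$.

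Let $N(t)$ count the threads in the loop, and put $D(t)=X(t)-X(t-pw)$. The number of threads in parallel sections is within $2$ of $pw-D(t)$. Hence
$$D(t)-1\le N(t)\le D(t)+4 .$$
When $X$ has grown by $k$ inside the window $(t-pw,t]$, at least $k-1$ threads are therefore in the loop. They all succeed during the next unit of idle time. The window contains at most $P$ successes, so summing over $k$ gives $D(t)\le C\sqrt P$. Thus $N(t)\le C\sqrt P$. A thread fails at most once per success, which proves the upper bound.

For the lower bound, let $\zeta'_j$ be the noise that precedes operation $j$, and let $g_j=x_{j+1}-x_j$. We claim that
$$\zeta'_j-\zeta'_{j+1}\ge1\quad\Longrightarrow\quad g_j+I_j+I_{j+1}\ge\varepsilon/2 . \tag{8}$$
Suppose that $g_j$ and $I_j$ are both less than $\varepsilon/2$. Operation $j+1$ then enters a time $1-d$ after operation $j$, with $\varepsilon/2<d\le2\varepsilon$. Let $y$ be the value of $X$ when operation $j$ succeeds.

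When operation $j+1$ enters, $X$ lies in $[y-I_j,y]\subset(y-d,y]$. When it succeeds, $X$ is congruent to $y-d$ modulo $1$. Hence $I_{j+1}\ge1-d$, which proves (8).

The hypothesis of (8) has probability $1/8$. Sum (8) over the first $n$ successes, and use $\sum_j I_j\le C\sqrt P\,X+O(P)$. By the law of large numbers, eventually $X/n\ge c\varepsilon/\sqrt P$.

Finally, the total thread time $P(n+X)$ equals $nW$ plus the number of failures, up to $o(n)$. Since $P>W$, there are at least $PX/n-o(1)$ failures per success. ∎

## VII. Conclusion

For a fixed number of threads, non-integer parallel work and no hardware conflicts, vanishing jitter turns the throughput interval of [1] into a single explicit value. Wasted retries disappear under contention. Outside contention, the failure rate is given by the volumes of the configurations with zero and one failure.

Theorem 1 gives no rate of convergence in $\varepsilon$. Theorems 2 and 3 show that many threads can require both a very long run and a very small jitter. The sharp dependence on $\varepsilon$ in Theorem 3 remains open. So does the selection problem with hardware conflicts, where serialized CAS instructions push the threads apart and their drifts are no longer martingales.
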